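# A Short Proof of the Approximation Guarantees of Zeroth-order Stochastic Algorithms for DR-submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of the three approximation guarantees stated by Lian, Wang, Xu and Zhao (2024) for the zeroth-order algorithms **CG-ZOSA**, **RG-ZOSA** and **NZOSA**. It combines a projection inequality, concavity along a ray and a Lipschitz estimate, and needs no Lyapunov function or ascent lemma. The statements require a correction. As published, the algorithms reuse one random scale throughout an epoch. We prove the stated rates for this rule with constants that depend on the epoch length (and, for **NZOSA**, on the number of scales), and we show by a counterexample that the dependence on the epoch length cannot be removed. If each sample draws its own scale, which costs no extra oracle call, the same proof gives uniform constants and all the stated complexity bounds.

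**Keywords:** DR-submodular optimization, up-concave optimization, zeroth-order gradient estimation, approximation algorithm

## 1. Introduction

Continuous functions with diminishing returns (DR) arise in budget allocation and data summarization. They can be maximized within a constant factor although they need not be concave (Bian et al., 2017). We consider the finite-sum problem

$$\mathrm{OPT}:=\max_{x\in\mathcal X} f(x),\qquad f=\frac1N\sum_{t=1}^N f_t, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d_+$ is compact and convex, $f$ is non-negative and non-decreasing, and only values of the components $f_t$ can be queried.

Lian et al. (2024) proposed three algorithms for (1). Each runs $S$ epochs of $m$ projected steps and estimates gradients at randomly scaled points $\theta x$. With $T=Sm$, their Theorems 12, 17 and 24 assert a ratio close to $1-e^{-1}$. The additive error is $\mathcal O(1/\sqrt T)$ for **CG-ZOSA** and $\mathcal O(\sqrt{d/T})$ for **RG-ZOSA** and **NZOSA**. Each proof tracks the increase of an auxiliary function. This requires its smoothness, an upper bound on its value, a variance-reduction inequality and a Lyapunov function with recursive weights.

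Our proof tracks only the distance to an optimal point. The obstacle is that the samples drawn at the start of an epoch bias every later step of that epoch. We treat this bias as a random function of the iterate. It has mean zero at the first point of the epoch and is Lipschitz continuous. Its cost is therefore linear in the step lengths, and the negative quadratic term of the projection inequality absorbs it.

This bias is overlooked in Lemmas 9, 14 and 21 of Lian et al. (2024), which average over the scale of an epoch as if the current iterate were independent of it. We therefore distinguish the published rule of *shared scales* from the rule of *independent scales*, under which each sample has its own scale.

### 1.1 Contributions

- We prove the three guarantees together (Theorem 5), with the published step-sizes, sampling radii and output distributions. The only outside facts used are the divergence theorem and the Poincaré inequality on the sphere. **CG-ZOSA** needs neither. Table 1 compares the two proofs.
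- With independent scales, the constants do not depend on $d,N,S,m$, the batch size or the number $Z$ of scales in **NZOSA**. The stated complexity bounds follow (Corollary 6), and the loss $3\ln Z/Z$ in the ratio of **NZOSA** improves to $1/Z$.
- With shared scales, we obtain the same rates for fixed $m$ and $Z$. With constants independent of $m$, all three published statements are false (Proposition 8).

| Ingredient | Lian et al. (2024) | This paper |
|---|---|---|
| Smoothness and size of auxiliary functions | Lemmas 4, 8, 20 | not needed |
| Ascent inequalities | Lemmas 10, 15, 22 | projection inequality only |
| Variance-reduction inequalities | Lemmas 9, 14, 21 | plain second moments |
| Lyapunov weights | Lemmas 11, 16, 23 | not needed |
| Discrete inequality along a ray | imported from Mitra et al. (2021) | one telescoping sum |
| Final argument | one per algorithm | one in all |

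Table 1: Comparison of the two analyses.

### 1.2 Related Work

**Non-oblivious gradient methods.** Projected gradient ascent attains the ratio $1/2$ (Hassani et al., 2017). Following Filmus and Ward (2014), Mitra et al. (2021) and Zhang et al. (2022) reached $1-e^{-1}$ by averaging gradients along a ray, with discrete and continuous weights respectively. The lower bounds in Lemma 3 are versions of their inequalities, which we reprove.

**Regret analysis.** The closest arguments to ours are the online analysis of Zhang et al. (2022) and the framework of Pedramfar and Aggarwal (2024), which also covers up-concave functions and value oracles. They combine the inequality along a ray with a linear regret bound, such as that of Zinkevich (2003). They require conditionally unbiased directions, so they do not apply to the algorithms studied here. Lemma 4 is a variant of Zinkevich's bound. Centering the gradients at a reference vector is familiar from Rakhlin and Sridharan (2013).

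**Dependent samples and zeroth-order estimation.** The epoch structure is due to Johnson and Zhang (2013), and the Lyapunov analysis that we replace follows Reddi et al. (2016). Evaluating dependent noise at an earlier iterate and paying for the drift is an idea used by Duchi et al. (2012). The second-moment bound in Lemma 1 is due to Shamir (2017), and its proof by the Poincaré inequality is due to Akhavan et al. (2023).

### 1.3 Organization

Section 2 describes the assumptions and algorithms. Section 3 proves the guarantees, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notations and Definitions

Let $\gamma=1-e^{-1}$ and $R=\max_{x\in\mathcal X}\|x\|$. Let $D$ be the diameter of $\mathcal X$, and let $x^*$ solve (1). Vector inequalities and the maximum $x\vee y$ are coordinate-wise. For a random vector $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

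A function $h$ is *up-concave* if it is concave on every segment $[x,y]$ with $x\le y$. For differentiable $h$ this gives

$$\langle\nabla h(y),y-x\rangle\le h(y)-h(x)\le\langle\nabla h(x),y-x\rangle,\qquad x\le y. \tag{2}$$

A differentiable function is *DR-submodular* if $x\le y$ implies $\nabla h(x)\ge\nabla h(y)$. Such a function is up-concave.

Fix a box $\mathcal D=\prod_i[0,\ell_i]\supseteq\mathcal X$ with all $\ell_i>0$. We assume that $f$ is non-negative, non-decreasing and up-concave on $\mathcal D$. For **NZOSA**, the last two properties are assumed on the $u$-neighborhood of $\mathcal D$, where $u$ is the sampling radius. Lian et al. (2024) phrase these conditions on $\mathbb R^d$ as a convenience (see their Remark 6). We localize them because a non-negative up-concave function on all of $\mathbb R^d$ is constant.

### 2.2 Zeroth-order Gradient Estimation

Let $\nu$ be uniform on the unit sphere, and let $\mathbf e_l$ be the basis vectors. The two estimators are

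$$g_{\rm coord}(x,t)=\sum_{l=1}^d\frac{f_t(x+u\mathbf e_l)-f_t(x-u\mathbf e_l)}{2u}\,\mathbf e_l,\qquad g_{\rm rand}(x,t,\nu)=d\,\frac{f_t(x+u\nu)-f_t(x-u\nu)}{2u}\,\nu .$$

Let $f_\mu(x)$ be the average of $f$ over the ball of radius $u$ centered at $x$. The following standard facts are proved in Appendix A.

**Lemma 1.** *(i) If $f_t$ is $L$-smooth, then $\|g_{\rm coord}(x,t)-\nabla f_t(x)\|\le L\sqrt d\,u$.*

*(ii) If every $f_t$ is $L_0$-Lipschitz, then $f_\mu$ is continuously differentiable, $|f_\mu-f|\le L_0u$, and*

$$\frac1N\sum_{t=1}^N\mathbb E_\nu\, g_{\rm rand}(x,t,\nu)=\nabla f_\mu(x),\qquad \mathbb E_\nu\|g_{\rm rand}(x,t,\nu)\|^2\le 2dL_0^2 .$$

*If $f$ is also $L$-smooth, then $\|\nabla f_\mu-\nabla f\|\le Lu$.*

### 2.3 Zeroth-order Stochastic Approximation Algorithm Framework

Each algorithm uses an estimator $g$, a random scale $\theta\in(0,1]$ and a weight $w(\theta)$, listed in Table 2. Put

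$$G(x,\theta,t,\nu)=w(\theta)\,g(\theta x,t,\nu),$$

where $g_{\rm coord}$ ignores $\nu$. We number the iterates consecutively, so that $x_{sm+j}$ is the point $\mathbf x_j^{s+1}$ of Lian et al. (2024).

**Algorithm 1.** The input is $x_0\in\mathcal X$ and positive integers $S,m,b$. Set $T=Sm$.

1. For $s=0,\dots,S-1$, set $\bar x_s=x_{sm}$, compute $v_s=\frac1N\sum_{t=1}^N G(\bar x_s,\theta,t,\nu)$, and perform Step 2.
2. For $k=sm,\dots,sm+m-1$, draw a fresh batch $B_k$ of $b$ indices, each uniform on $\{1,\dots,N\}$, and set
$$\mathbf d_k=v_s+\frac1b\sum_{t\in B_k}\big[G(x_k,\theta,t,\nu)-G(\bar x_s,\theta,t,\nu)\big],\qquad x_{k+1}=\mathrm{Proj}_{\mathcal X}(x_k+\eta_k\mathbf d_k).$$
3. After the last epoch, return $x_r$, where $r=k$ with probability $1/(T+\lambda)$ for each $k<T$, and $r=T$ with probability $\lambda/(T+\lambda)$.

Every summand has its own fresh direction $\nu$, and the two terms in a bracket use the same $(\theta,t,\nu)$. The scales follow one of two rules, which have the same oracle cost.

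- **Shared scales** (the published rule): one fresh $\theta_s$ is drawn for epoch $s$ and used in every summand.
- **Independent scales:** every summand has its own fresh $\theta$.

Under either rule, **NZOSA** averages each summand of $v_s$ over all $Z$ scales instead of sampling one.

| | **CG-ZOSA** | **RG-ZOSA** | **NZOSA** |
|---|---|---|---|
| Each $f_t$ on $\mathbb R^d$ | $L$-smooth | $L$-smooth, $L_0$-Lipschitz | $L_0$-Lipschitz |
| $g$ | $g_{\rm coord}$ | $g_{\rm rand}$ | $g_{\rm rand}$ |
| Law of $\theta$ | density $e^{\theta-1}/\gamma$ | density $e^{\theta-1}/\gamma$ | uniform on $\{\frac1Z,\frac2Z,\dots,1\}$ |
| $w(\theta)$ | $\gamma$ | $\gamma$ | $e^{\theta-1}$ |
| $u$ | $1/\sqrt{dT}$ | $\sqrt{d/T}$ | $\sqrt{d/T}$ |
| $1/\eta_k$ | $8\sqrt2\,\gamma L\sqrt{k+1-s}$ | $4\sqrt2\max\{L/e,\ \kappa L_0\sqrt{dT}\}$ | $8L_0\sqrt{dT}$ |
| $\lambda$ | $1+\ln\tau$ | $1+\ln\tau$ | $1+\ln Z$ |

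Table 2: The published parameters. Here $s=\lfloor k/m\rfloor$, $\kappa=\sqrt{2\gamma(1-2/e)}$, $\tau\ge1$ is a constant, and $Z\ge3$ is an integer.

For **CG-ZOSA** we take $m\ge2$. The original proof needs this too, since the prescribed step-size does not decay when $m=1$.

## 3. Approximation Analysis for Smooth and Non-smooth Maximization

### 3.1 Properties of the Approximate Gradient

Let $V_\theta(x)=\mathbb E_{t,\nu}G(x,\theta,t,\nu)$ with $t$ uniform, and let $V=\mathbb E_\theta V_\theta$. Put $W_s=V$ for independent scales and $W_s=V_{\theta_s}$ for shared scales. Let $\mathcal F_k$ be the history before the samples of iteration $k$ are drawn. It includes $v_s$ and, for shared scales, $\theta_s$. For $k$ in epoch $s$,

$$\mathbb E[\mathbf d_k\mid\mathcal F_k]=W_s(x_k)+\zeta_s,\qquad \zeta_s:=v_s-W_s(\bar x_s). \tag{3}$$

Given $\bar x_s$, both $v_s$ and $W_s(\bar x_s)$ have mean $V(\bar x_s)$. Hence $\mathbb E[\zeta_s\mid\bar x_s]=0$. We first bound the second moments.

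**Lemma 2.** *Let $\sigma=L(R+1)$ and $a=\gamma\nabla f(x_T)$ for* **CG-ZOSA**. *Let $\sigma=\sqrt{2d}\,L_0$ and $a=0$ otherwise. Then $\|\mathbf d_k-a\|_{L^2}\le4\sigma$. Moreover, $\|\zeta_s\|_{L^2}$ is at most $\sigma/\sqrt N$ for independent scales and at most $2\sigma$ for shared scales.*

**Proof** Put $a_t=\gamma\nabla f_t(0)$ for **CG-ZOSA** and $a_t=0$ otherwise. Their average $\bar a$ satisfies $\|a-\bar a\|\le\sigma$. By Lemma 1,

$$\mathbb E_\nu\|G(x,\theta,t,\nu)-a_t\|^2\le\sigma^2\qquad\text{for all }x\in\mathcal X,\ \theta,\ t.$$

Subtracting $a_t$ from each $G$ leaves the brackets in $\mathbf d_k$ unchanged and subtracts $\bar a$ from $v_s$. The triangle inequality in $L^2$ then gives $\|v_s-\bar a\|_{L^2}\le\sigma$ and $\|\mathbf d_k-\bar a\|_{L^2}\le3\sigma$, which proves the first claim.

Since $\|W_s(x)-\bar a\|\le\sigma$ on $\mathcal X$, we also have $\|\zeta_s\|_{L^2}\le2\sigma$. For independent scales and given $\bar x_s$, the vector $\zeta_s$ is an average of $N$ independent centered vectors, each of variance at most $\sigma^2$. ■

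The next lemma compares the mean direction with the objective value.

**Lemma 3.** *Define*

$$(\alpha,\beta,K)=\begin{cases}\big(\gamma,\ LD\sqrt d\,u,\ L(R+2D)\big)&\text{for CG-ZOSA},\\ \big(\gamma,\ LDu,\ L(R+2D)\big)&\text{for RG-ZOSA},\\ \big(\gamma-1/Z,\ 3L_0u,\ (4Z+2)L_0\big)&\text{for NZOSA}.\end{cases}$$

*There are functions $\psi_\theta$ on $\mathcal X$, with mean $\psi=\mathbb E_\theta\psi_\theta$, such that each $\psi_\theta-\psi$ is $K$-Lipschitz and*

$$\langle V_\theta(x),x^*-x\rangle\ge\psi_\theta(x),\qquad \psi(x)\ge\alpha\,\mathrm{OPT}-f(x)-\beta .$$

**Proof** Let $h=f$ in the two smooth cases and $h=f_\mu+L_0u$ for **NZOSA**. Averaging translates preserves monotonicity and up-concavity, so $h$ is non-negative, non-decreasing and up-concave on $\mathcal D$. Fix $x\in\mathcal X$ and put $p(\theta)=h(\theta x)$. Since $\nabla h\ge0$ and $0\le (x^*\vee\theta x)-\theta x\le x^*$, inequality (2) gives

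$$\langle\nabla h(\theta x),x^*-x\rangle\ge h(x^*\vee\theta x)-p(\theta)-p'(\theta)\ge \mathrm{OPT}-p(\theta)-p'(\theta). \tag{4}$$

*Smooth cases.* Set $\psi_\theta(x)=\gamma\langle\nabla f(\theta x),x^*-x\rangle-\beta$. Lemma 1 gives the first inequality. By (4),

$$\psi(x)+\beta\ge\gamma\,\mathrm{OPT}-\int_0^1\big(e^{\theta-1}p(\theta)\big)'\,d\theta\ge\gamma\,\mathrm{OPT}-f(x).$$

On $\mathcal X$, the map $x\mapsto\nabla f(\theta x)-\nabla f(\theta'x)$ is bounded by $LR$ and is $2L$-Lipschitz. Thus $\psi_\theta-\psi_{\theta'}$ is $K$-Lipschitz, and so is its average over $\theta'$.

*Non-smooth case.* Here $V_\theta(x)=e^{\theta-1}\nabla h(\theta x)$. As $p$ is concave, $p'$ is at most its backward difference quotient. So (4) gives the first inequality with

$$\psi_\theta(x)=e^{\theta-1}\Big[\mathrm{OPT}-p(\theta)-Z\big(p(\theta)-p(\theta-\tfrac1Z)\big)\Big].$$

This function is $(2Z+1)L_0$-Lipschitz in $x$, so $\psi_\theta-\psi$ is $K$-Lipschitz. Since $\frac1Z\sum_{z=1}^Ze^{z/Z-1}\ge\gamma$,

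$$\psi(x)\ge\gamma\,\mathrm{OPT}+\sum_{z=1}^Ze^{z/Z-1}\Big[p\big(\tfrac{z-1}Z\big)-\big(1+\tfrac1Z\big)p\big(\tfrac zZ\big)\Big]\ge\gamma\,\mathrm{OPT}-\big(1+\tfrac1Z\big)h(x).$$

In the last step, $e^{1/Z}\ge1+1/Z$ makes the coefficient of $p(z/Z)$ non-negative for every $z<Z$. Finally, use $h(x)\le f(x)+2L_0u$, $f(x)\le\mathrm{OPT}$ and $Z\ge3$. ■

### 3.2 Approximation Guarantees

Write $\Delta_k=\|x_{k+1}-x_k\|$, and note that the step-sizes in Table 2 are non-increasing. The next inequality holds on every sample path, so its free parameters may be random.

**Lemma 4.** *For any $y\in\mathcal X$, $a\in\mathbb R^d$ and $q_0,\dots,q_{T-1}\ge0$,*

$$\sum_{k<T}\big(\langle\mathbf d_k,y-x_k\rangle+q_k\Delta_k\big)\le\frac{D^2}{2\eta_{T-1}}+\langle a,x_T-x_0\rangle+\frac12\sum_{k<T}\eta_k\big(\|\mathbf d_k-a\|+q_k\big)^2 .$$

**Proof** The projection satisfies $\langle x_k+\eta_k\mathbf d_k-x_{k+1},y-x_{k+1}\rangle\le0$, that is,

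$$\langle\mathbf d_k,y-x_{k+1}\rangle\le\frac{\|x_k-y\|^2-\|x_{k+1}-y\|^2-\Delta_k^2}{2\eta_k}.$$

Add to this the inequality

$$\langle\mathbf d_k,x_{k+1}-x_k\rangle+q_k\Delta_k\le\langle a,x_{k+1}-x_k\rangle+(\|\mathbf d_k-a\|+q_k)\Delta_k,$$

use $c\Delta-\Delta^2/(2\eta)\le\eta c^2/2$, and sum over $k$. Because $1/\eta_k$ is non-decreasing, summation by parts bounds the distance terms by $D^2/(2\eta_{T-1})$. ■

We can now prove the main result.

**Theorem 5.** *Let $m^2\le N$ and $b\ge1$, with the assumptions and parameters of Section 2. There is a constant $C$, depending only on $R$, $D$ and whichever of $L,L_0$ are assumed, such that independent scales give*

$$\begin{aligned}
\textbf{CG-ZOSA:}\quad&\mathbb E f(x_r)\ge\Big(1-e^{-1}-\frac{1+\ln\tau}{Sm}\Big)\mathrm{OPT}-\frac{C}{\sqrt{Sm}},\\
\textbf{RG-ZOSA:}\quad&\mathbb E f(x_r)\ge\Big(1-e^{-1}-\frac{1+\ln\tau}{Sm}\Big)\mathrm{OPT}-\frac{C\sqrt d}{\sqrt{Sm}},\\
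\textbf{NZOSA:}\quad&\mathbb E f(x_r)\ge\Big(1-e^{-1}-\frac1Z-\frac{\ln Z}{Sm+\ln Z}\Big)\mathrm{OPT}-\frac{C\sqrt d}{\sqrt{Sm}}.
\end{aligned}$$

*For shared scales the same bounds hold with $m^2C$ in place of $C$ in the first two lines, and $m^2Z^2C$ in the third.*

**Proof** Define the bias of epoch $s$ by

$$\Phi_s(x)=\langle\zeta_s,x^*-x\rangle+\begin{cases}0&\text{for independent scales},\\ \psi_{\theta_s}(x)-\psi(x)&\text{for shared scales}.\end{cases}$$

By (3) and Lemma 3, every $k$ in epoch $s$ satisfies

$$\mathbb E\langle\mathbf d_k,x^*-x_k\rangle\ge\mathbb E\psi(x_k)+\mathbb E\Phi_s(x_k). \tag{5}$$

We have $\mathbb E\Phi_s(\bar x_s)=0$, because $\mathbb E[\zeta_s\mid\bar x_s]=0$ and $\theta_s$ is independent of $\bar x_s$. Also $\Phi_s$ is $\Lambda_s$-Lipschitz, with $\Lambda_s=\|\zeta_s\|$ for independent scales and $\Lambda_s=\|\zeta_s\|+K$ for shared scales. The distance from $x_k$ to $\bar x_s$ is at most the total length of the steps of the epoch. Summing over the epoch therefore gives

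$$\sum_{k=sm}^{sm+m-1}\mathbb E\Phi_s(x_k)\ge-\,\mathbb E\sum_{k=sm}^{sm+m-1}q_k\Delta_k,\qquad q_k:=m\Lambda_s. \tag{6}$$

By Lemma 2 and $m^2\le N$, we have $\|q_k\|_{L^2}\le\rho$, where $\rho=\sigma$ for independent scales and $\rho=m(2\sigma+K)$ for shared scales.

Take $a$ as in Lemma 2. Then $\langle a,x_T-x_0\rangle\le\langle a,x_T\rangle\le f(x_T)$, by $a,x_0\ge0$ and (2) on $[0,x_T]$. Summing (5), inserting (6) and applying Lemma 4 with $y=x^*$, we obtain

$$\sum_{k<T}\mathbb E\psi(x_k)\le\mathbb E f(x_T)+\frac{D^2}{2\eta_{T-1}}+\frac{(4\sigma+\rho)^2}2\sum_{k<T}\eta_k .$$

Now use $\psi\ge\alpha\,\mathrm{OPT}-f-\beta$. Since $\lambda\ge1$ and $f\ge0$, the sum $\sum_{k\le T}\mathbb Ef(x_k)$ is at most $(T+\lambda)\,\mathbb Ef(x_r)$. Hence

$$\mathbb Ef(x_r)\ge\Big(\alpha-\frac{\alpha\lambda}{T+\lambda}\Big)\mathrm{OPT}-\bigg[\beta+\frac{D^2}{2T\eta_{T-1}}+\frac{(4\sigma+\rho)^2}{2T}\sum_{k<T}\eta_k\bigg]. \tag{7}$$

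It remains to substitute the parameters, first with $\rho=\sigma$. For **CG-ZOSA**, $s\le k/2$ gives $5L\sqrt{k+1}\le1/\eta_k\le8L\sqrt{k+1}$, so each term in the bracket is $\mathcal O(1/\sqrt T)$. For the other two algorithms, $1/\eta_k=\Theta(\sqrt{dT})$ and $\sigma^2=2dL_0^2$, so each term is $\mathcal O(\sqrt{d/T})$. Shared scales multiply the last term by $\mathcal O(m^2)$, or by $\mathcal O(m^2Z^2)$ for **NZOSA**.

The first two ratios follow from $\alpha\le1$. For the third, $e^{-1}\ln Z+1/Z\ge2/e>\gamma$ implies

$$\alpha\lambda\le\ln Z+\gamma-\big(e^{-1}\ln Z+1/Z\big)\le\ln Z. \qquad\blacksquare$$

The published choice $b=m^2$ is a special case, and it yields the stated complexities. As in Lian et al. (2024), we take $m=N^{1/3}$ to be an integer and the iteration budget to cover at least one epoch.

**Corollary 6.** *Use independent scales, $b=m^2=N^{2/3}$ and $Z=\lceil\sqrt T\rceil$. For $0<\epsilon\le1/e$, the algorithms attain additive error $\epsilon$ with the following ratios and costs.*

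| Algorithm | Ratio | Iterations | Oracle calls |
|---|---|---|---|
| **CG-ZOSA** | $1-e^{-1}-\epsilon^2$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(N^{2/3}d\epsilon^{-2})$ |
| **RG-ZOSA** | $1-e^{-1}-\epsilon^2/d$ | $\mathcal O(d\epsilon^{-2})$ | $\mathcal O(N^{2/3}d\epsilon^{-2})$ |
| **NZOSA** | $1-e^{-1}-\epsilon$ | $\mathcal O(d\epsilon^{-2})$ | $\mathcal O(N^{2/3}d^{3/2}\epsilon^{-3})$ |

**Proof** In Theorem 5, take $T$ to be a large constant multiple of $\epsilon^{-2}$ or $d\epsilon^{-2}$. For **NZOSA**, note that $1/Z+(\ln Z)/T\le2/\sqrt T$. There are $T/N^{1/3}$ epochs, and one epoch costs $\mathcal O(dN)$, $\mathcal O(N)$ and $\mathcal O(ZN)$ calls respectively. ■

**Remark 7.** A minimum of $M$ non-negative, non-decreasing, up-concave and $L_0$-Lipschitz functions has the same four properties. The last row therefore covers robust DR-submodular maximization (Lian et al., 2024, Theorem 26) with $M$ times as many calls. The step-size used there differs by a factor $\sqrt2$, which by (7) changes only $C$.

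## 4. A Counterexample for Shared Scales

We now show that the dependence on $m$ in Theorem 5 cannot be removed for the published rule. In one long epoch, the algorithm solves a problem determined by its single scale.

**Proposition 8.** *There are a fixed set $\mathcal X\subseteq\mathbb R_+^{100}$ and a fixed smooth, Lipschitz, DR-submodular function $f$, satisfying the assumptions of Section 2, with the following property. Take $f_t=f$, $x_0=0$, $S=1$, $b=m^2$, $N=m^3$ and any $Z=Z(m)\ge7$. With shared scales, each of the three algorithms satisfies*

$$\limsup_{m\to\infty}\mathbb Ef(x_r)\le0.622\,\mathrm{OPT}.$$

**Proof** Let $\mathcal X=\{x\ge0:\sum_ix_i\le100\}$ and $c_i=1+i/10^4$. Let $\phi$ vanish on $(-\infty,1]$, with $\phi'(z)=\min\{1,100(z-1)\}$ for $z\ge1$. Put

$$f(x)=1+\sum_{i=1}^{100}\big(c_ix_i-\phi(x_i)\big).$$

This function is separable and concave, hence DR-submodular. It is increasing, $100$-smooth, $11$-Lipschitz and positive near $\mathbb R^{100}_+$. Also $\mathrm{OPT}\ge f(\mathbf 1)>101$.

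For $(\theta,w,\bar w)\in[0,1]\times[1/e,1]^2$, define a concave function $H$ and its optimality gap by

$$H(0)=0,\qquad\nabla H(x)=w\big(\nabla f(\theta x)-c\big)+\bar wc,\qquad\Gamma(x)=\max_{\mathcal X}H-H(x).$$

Suppose that $x$ maximizes $H$ on $\mathcal X$. If $\theta x_i\le1$, then $\partial_iH(x)=\bar wc_i$, and these values are distinct. So at most one such coordinate is positive, since otherwise moving mass between two of them would increase $H$. At most $100\theta$ coordinates have $\theta x_i>1$. Using $z-\phi(z)\le1.005$ and $\sum_i(c_i-1)x_i\le1$, we get

$$f(x)\le2+1.005(100\theta+1)<101\theta+4 .$$

Thus the continuous function $\Gamma$ is positive on the compact set of all $(x,\theta,w,\bar w)$ with $f(x)\ge101\theta+4$. It is therefore at least some $\delta>0$ there, and for all parameters and all $x\in\mathcal X$,

$$f(x)\le101\theta+4+\mathrm{OPT}\cdot\Gamma(x)/\delta. \tag{8}$$

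Now let $\theta$ be the shared scale, $w=w(\theta)$ and $\bar w=\mathbb E\,w(\theta)$. As $m\to\infty$, we have $u\to0$, so $V_\theta(x)-w\nabla f(\theta x)\to0$ uniformly by Lemma 1. The vector $v_0$ is $\bar w$ times an average of $N$ independent estimates of $\nabla f(0)=c$ with bounded variance and vanishing bias. Hence $v_0-\bar wc\to0$ in $L^2$. By (3),

$$\max_{k<m}\big\|\mathbb E[\mathbf d_k\mid\mathcal F_k]-\nabla H(x_k)\big\|_{L^2}\to0 .$$

Let $y$ be the lexicographically least maximizer of $H$, which is $\mathcal F_0$-measurable. The norms $\|\mathbf d_k\|_{L^2}$ are bounded by Lemma 2. Concavity of $H$ and Lemma 4 with $a=0$ and $q_k=0$ give

$$\frac1m\sum_{k<m}\mathbb E\,\Gamma(x_k)\le\frac1m\sum_{k<m}\mathbb E\langle\mathbf d_k,y-x_k\rangle+o(1)\le o(1).$$

For **NZOSA** we may assume $\lambda/m\to0$ or, more generally, bound the last iterate as follows. Let $n=\lceil m^{3/4}\rceil$. The same estimate on the last $n$ steps shows that their average expected gap tends to zero, since $n\eta\to\infty$ for the constant step-size $\eta=\Theta(m^{-1/2})$. As $H$ is $100$-smooth, the projection inequality gives $\mathbb EH(x_{k+1})\ge\mathbb EH(x_k)-\frac\eta2\,\mathbb E\|\mathbf d_k-\nabla H(x_k)\|^2$ once $\eta\le1/100$. The last expectation is $\mathcal O(u^2+1/b+1/N)=\mathcal O(1/m)$, so $\mathbb E\,\Gamma(x_m)\to0$ as well. For the other two algorithms $\lambda$ is constant.

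In all cases $\mathbb E\,\Gamma(x_r)\to0$. Finally, $\mathbb E\theta$ equals $1/(e-1)$ or $(Z+1)/(2Z)$, and both are below $0.582$. By (8),

$$\limsup_{m\to\infty}\mathbb Ef(x_r)\le101\cdot0.582+4<0.622\cdot101. \qquad\blacksquare$$

Since $1-e^{-1}>0.632$, Theorems 12, 17 and 24 of Lian et al. (2024) fail for shared scales if their constants are independent of $m$. For Theorem 24, take $Z=10^4$ or $Z=\lceil\sqrt m\rceil$. The example has $b=N^{2/3}$, so it also applies to their Corollaries 13, 18 and 25, with $m$ equal to the iteration budget.

## 5. Conclusion

One projection inequality and one estimate of the bias within an epoch give the guarantees of **CG-ZOSA**, **RG-ZOSA** and **NZOSA**. With the published sampling rule the constants must depend on the epoch length. With independent scales they are uniform, at the same oracle cost. We have not determined the best dependence on $m$ for shared scales, nor whether the factor $Z^2$ for **NZOSA** is needed in that case.

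## Appendix A. Proof of Lemma 1

**Proof** (i) The $l$-th coordinate of $g_{\rm coord}(x,t)$ is the average of $\partial_lf_t$ over $[x-u\mathbf e_l,x+u\mathbf e_l]$. It differs from $\partial_lf_t(x)$ by at most $Lu$.

(ii) The bounds on $f_\mu-f$ and $\nabla f_\mu-\nabla f$ follow by averaging over the ball. The divergence theorem gives $\nabla f_\mu(x)=\frac du\,\mathbb E[f(x+u\nu)\nu]$ (Flaxman et al., 2005), which is continuous in $x$. The symmetry $\nu\mapsto-\nu$ then gives the formula for the mean.

The function $\chi(\nu)=(f_t(x+u\nu)-f_t(x-u\nu))/(2u)$ is odd and $L_0$-Lipschitz. For $d\ge2$, the Poincaré inequality on the unit sphere of $\mathbb R^d$ states that an $L_0$-Lipschitz function has variance at most $L_0^2/(d-1)$ (see Akhavan et al., 2023, proof of Lemma 7). Hence

$$\mathbb E_\nu\|g_{\rm rand}(x,t,\nu)\|^2=d^2\,\mathbb E\chi^2\le\frac{d^2L_0^2}{d-1}\le2dL_0^2 .$$

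For $d=1$ we have $|g_{\rm rand}|\le L_0$ directly. ■
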